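\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\begin{document}

\title{Exact fidelity of random, mutually unbiased and Pauli measurements\\ on Haar-random pure states of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a Haar-random pure state of dimension $d$ from $N$ copies measured one by one, in the limit $d\to\infty$, $N/d\to\alpha$, with optimal data processing. We prove that Haar-random bases, all 2-design measurements (such as a complete set of mutually unbiased bases, used evenly) and random single-qubit Pauli measurements have the same limiting average fidelity, an explicit function $f(\alpha)$. It vanishes for $\alpha\le1$, whereas collective measurements give $\alpha/(1+\alpha)$. For large $\alpha$ it amounts to a loss of $d\,[\ln\alpha+O(1)]$ copies. The same function is an upper bound for every rank-one scheme without classical communication whose normalized frame potential tends to zero. One round of classical communication gives a strictly larger fidelity for every $\alpha>0$. In particular, mutually unbiased bases are not an optimal local scheme for $N=d+1$ or $N=2d-2$ in large prime power dimension. This settles these cases of a question of Bagan, Monras and Mu\~noz-Tapia.
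\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Most quantum states prepared in a laboratory are identified in the same way. The copies are measured one at a time, with settings chosen in advance, and the record is turned into a guess. Joint measurements and feedback are much harder to realize, so one would like to know exactly what is lost by doing without them.

For a pure qubit, Bagan, Monras and Mu\~noz-Tapia~\cite{bmm} showed that nothing is lost to leading order in the number $N$ of copies. Measurements along random directions, with no classical communication, have average infidelity $1/N+\cdots$, like the best collective measurement~\cite{mp}. Tomography along three axes gives $13/(12N)+\cdots$. They also found that for up to three copies no local scheme improves on mutually unbiased observables. They closed by asking whether this remains true for qudits when $N$ equals the number of parameters of the state.

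That question leads to a regime where $N$ is comparable with the dimension $d$, which is also the natural regime for registers of many qubits. The available results do not give the fidelity there. Fisher information governs the limit $N\to\infty$ at fixed $d$~\cite{hayashi,gm}; see~\cite{yxz,liliu} for recent sharp results on designs and mutually unbiased bases (MUBs). Sample complexity bounds allow $d$ to grow, but leave constants or logarithms open~\cite{krt,gkkt}. For instance, Grewal \emph{et al.}~\cite{grewal} learn any $n$-qubit pure state to infidelity $\varepsilon$ from $\widetilde O(2^n/\varepsilon)$ nonadaptive Pauli measurements, and ask whether single-qubit measurements can reach the optimal order $2^n/\varepsilon$. For two copies, mutually unbiased measurements are optimal among separable ones~\cite{zhu}. For more copies, gains from adaptivity have been seen numerically in small dimensions~\cite{hf}.

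Here we find the limiting Haar-averaged fidelity of the standard schemes without communication when $d\to\infty$ and $N/d\to\alpha$. It is a single curve with a threshold at $N=d$. It bounds all schemes that satisfy a mild frame potential condition, and classical communication beats it at every $\alpha$.

The closest exact results concern phase retrieval with Gaussian sensing matrices~\cite{barbier,mm,maillard}. Our curve is the one that their formulas suggest in a limit of very low counts. Those proofs use the Gaussian matrix, which MUBs and product bases do not supply. For structured matrices, agreement with random ensembles was observed numerically in~\cite{maillard} and proved for linearized message passing algorithms in~\cite{db}. Message passing has also been tried in quantum tomography~\cite{siekierski}. Our statements concern the best possible guess rather than a given algorithm.

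We now fix the problem. The unknown vector $\psi$ is uniform on the sphere $\|\psi\|^2=d$ in $\mathbb C^d$, so the physical state is $\psi/\sqrt d$. We write $\Pi_\phi=\phi\phi^*$, and use $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms of matrices. A rank-one measurement on copy $t$ is a probability measure $\mu_t$ on unit vectors with
\begin{equation}\label{povm}
d\int\Pi_\phi\,\mu_t(\dd\phi)=I .
\end{equation}
Its outcome $\phi_t$ has law $|\ip\phi\psi|^2\mu_t(\dd\phi)$. This includes von Neumann measurements in fixed or independently drawn random bases. The phase of $\phi_t$ carries no information, and we take it to be uniform.

Given the record $\chi=(\phi_1,\dots,\phi_N)$, a unit vector $e$ is guessed, with fidelity $|\ip e\psi|^2/d$. The optimal guess is a top eigenvector of $\Gamma=\E[\psi\psi^*|\chi]$, and the average fidelity is
\begin{equation}\label{F}
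F=\frac1d\,\E\|\Gamma\| .
\end{equation}
All limits are taken along sequences with $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$.

Section~\ref{collective} recalls the collective benchmark. Section~\ref{local} states the results for fixed and adaptive measurements, and Sec.~\ref{asymptotic} derives the fidelity curve. Conclusions are drawn in Sec.~\ref{conclusions}, and three appendices contain the remaining proofs.

\section{Collective measurements}\label{collective}

The largest average fidelity of any measurement on the $N$ copies is~\cite{mp,hayashi}
\begin{equation}
F_{\rm col}=\frac{N+1}{N+d}\longrightarrow\frac{\alpha}{1+\alpha}.
\end{equation}
It is positive for every $\alpha>0$. It also provides a unit of comparison: a scheme with limiting fidelity $\xi/(1+\xi)$ is worth $\xi d$ collectively measured copies.

\section{Local measurements}\label{local}

\subsection{Fixed measurements}

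A scheme is \emph{fixed} if $\mu_1,\dots,\mu_N$ do not depend on the outcomes. They may differ from copy to copy. Define the average measurement and its normalized frame potential by
\begin{equation}
\mu=\frac1N\sum_t\mu_t,\qquad
\kappa=d\iint|\ip\phi{\phi'}|^4\,\mu(\dd\phi)\,\mu(\dd\phi').
\end{equation}
We call a sequence of fixed schemes \emph{diffuse} if $\kappa\to0$. Repeating one basis gives $\kappa=1$. Using $K$ MUBs equally often gives $\kappa\le1/K+1/d$, so any $K\to\infty$ is enough.

Two families of diffuse schemes are of special interest. Let $\mathsf S$ be the swap operator.

\emph{(A) Designs.} The average measurement satisfies
\begin{equation}\label{A}
d^2\int\Pi_\phi\otimes\Pi_\phi\,\mu(\dd\phi)\le[1+o(1)]\,(I+\mathsf S).
\end{equation}
This holds for every projective 2-design, in particular for a complete set of MUBs~\cite{kr}. It holds for the \emph{random scheme}, in which each copy is measured in an independent Haar-random basis. Here $\kappa=O(1/d)$.

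\emph{(B) Single-qubit schemes.} We have $d=2^n$ and
\begin{equation}\label{B}
d^2\int\Pi_\phi\otimes\Pi_\phi\,\mu(\dd\phi)=\bigotimes_{i=1}^n\tfrac23(I+\mathsf S_i)=\sum_P3^{-|P|}P\otimes P ,
\end{equation}
where $P$ runs over Pauli strings and $|P|$ is the weight. This holds if every qubit of every copy is measured along an independent, uniformly chosen axis $x$, $y$ or $z$. It also holds if the axes are replaced by uniformly random directions. Here $\kappa=(2/3)^n$.

Let $X$ be an exponential random variable of mean one. Set $f(\alpha)=0$ for $\alpha\le1$. For $\alpha>1$ set
\begin{equation}\label{curve}
f(\alpha)=\frac{\xi}{1+\xi},\qquad\text{where $\xi>0$ solves}\quad \alpha\,\E\frac{X}{1+\xi X}=1 .
\end{equation}
The expectation decreases strictly from $1$ to $0$ as $\xi$ grows. Hence $\xi$ is unique, and $f$ is continuous and nondecreasing.

\begin{theorem}\label{main}
Let $\psi$ be Haar random, $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$. Every diffuse sequence of fixed rank-one schemes satisfies
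\[
\limsup F\le f(\alpha).
\]
For schemes of type {\rm (A)} or {\rm (B)}, $F\to f(\alpha)$.
\end{theorem}

Some values are
\[
\begin{array}{c|ccccc}
\alpha&1&1.5&2&5&10\\ \hline
f(\alpha)&0&0.23&0.39&0.76&0.88\\
\alpha/(1+\alpha)&0.50&0.60&0.67&0.83&0.91
\end{array}
\]
Thus $d$ copies give vanishing fidelity with any diffuse scheme, although a collective measurement reaches $1/2$. Just above the threshold, $f(\alpha)\sim(\alpha-1)/2$.

For large $\xi$ one has $\E[\xi/(1+\xi X)]=\ln\xi-\gamma_E+o(1)$, where $\gamma_E$ is Euler's constant. Equation~(\ref{curve}) then gives
\begin{equation}
\xi=\alpha-\ln\alpha+\gamma_E+o(1).
\end{equation}
So random Pauli measurements reach average infidelity $\varepsilon$ with
\[
2^n\left[\frac1\varepsilon+\ln\frac1\varepsilon-1-\gamma_E+o(1)\right]
\]
copies, where $n\to\infty$ first and then $\varepsilon\to0$. The leading constant is the collective one. The difference between three axes and random directions, which causes the factor $13/12$ for one qubit, disappears for many qubits.

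Diffuseness alone does not give equality in Theorem~\ref{main}. Split $\mathbb C^d$ into two halves and use bases that are Haar random within each half. This scheme is diffuse, but $\Gamma$ is block diagonal, so $\limsup F\le1/2$ for every $\alpha$.

\subsection{Adaptive measurements}

A \emph{one step adaptive} scheme, as in~\cite{gm,bmm}, measures some copies, uses their outcomes to choose the settings for all the others, and then measures those.

\begin{theorem}\label{adaptive}
For every $\alpha>0$ there are one step adaptive schemes of single-copy von Neumann measurements, with $N/d\to\alpha$, whose Haar-averaged fidelity satisfies $\liminf F>f(\alpha)$.
\end{theorem}

The proof is in Appendix~\ref{app-adaptive}. For $\alpha\le1$, the first stage locates a subspace that receives more than its share of the outcomes, enough to cross the threshold inside it. For $\alpha>1$, the second stage uses bases unbiased to a preliminary guess, an idea due to Gill and Massar~\cite{gm}.

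A pure qudit has $2d-2$ real parameters, and a complete set of MUBs has $d+1$ members. The two theorems answer the question of~\cite{bmm} for both values of $N$ when $d$ is large.

\begin{corollary}
Let $d\to\infty$ through prime powers and fix a complete set of MUBs in each dimension. If $N=d+1$ and each basis is used once, then $F\to0$. If $N=2d-2$ and each basis is used at most twice, then $F\to f(2)\approx0.39$. In both cases a one step adaptive local scheme is better by a positive constant.
\end{corollary}

Indeed, in both cases $\mu$ is at most $(d+1)/(d-1)$ times a 2-design, so~(\ref{A}) holds.

\section{Fixed schemes in the asymptotic limit}\label{asymptotic}

This section proves Theorem~\ref{main}, and the scheme is diffuse throughout. We first give the observer a Gaussian hint about $\psi$ and build good estimators from it. An identity between two derivatives of the mutual information then shows that these estimators are optimal. This step adapts the area argument of coding theory~\cite{mmru}, which was combined with message passing in~\cite{dm}. Finally we remove the hint. Only the lower bound in this last step uses (A) or (B).

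We write $\nu$ for $d$ times the measure $\mu$, and define
\begin{equation}\label{Lambda}
\Lambda(A)=\int\ev\phi A\,\Pi_\phi\,\nu(\dd\phi).
\end{equation}

\subsection{Estimation with a hint}

Keep outcome $t$ only if $\epsilon_t=1$, where the $\epsilon_t$ are independent Bernoulli variables of mean $p$. Let $\chi^p$ be the retained outcomes with their indices, and let $\chi^p_{-t}$ be the same data without copy $t$. The hint is
\[
V=\sqrt s\,\psi+Z,\qquad s\ge0,
\]
where $Z$ is an independent standard complex Gaussian vector, $\E ZZ^*=I$.

A \emph{probe} is a pair $(t,\phi)$, independent of all the above, with $t$ uniform in $\{1,\dots,N\}$ and $\phi$ drawn from $\mu_t$. Put $b=\ip\phi\psi$. Then $\E|b|^{2k}\le k!$, and $|b|^2$ converges in law to $X$. Define
\begin{align*}
m&=\E[\psi\,|\,\chi^p,V], & Q(p,s)&=\E\|m\|^2/d,\\
R_{p,s}&=\E\big[\,|b|^2\,\big|\,t,\phi,\chi^p_{-t},V\big], & L(p,s)&=\E[R_{p,s}\ln R_{p,s}].
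\end{align*}
By Jensen's inequality, $Q$ and $L$ are nondecreasing in both arguments, with $0\le Q\le1$ and $0\le L\le\E[|b|^2\ln|b|^2]$.

Their limits will be expressed through
\[
\ell(q)=\E\big[(qX+1-q)\ln(qX+1-q)\big],\qquad h(q)=\E\frac{qX}{qX+1-q}.
\]
The identity $\E[(X-1)u(X)]=\E[Xu'(X)]$ shows that $\ell'=h$. For $a\ge0$ and $s>0$, let $q(a,s)\in(0,1)$ solve
\begin{equation}\label{fixed}
\frac q{1-q}=s+a\,h(q).
\end{equation}
With $\xi=q/(1-q)$ this reads $1=s/\xi+a\,\E[X/(1+\xi X)]$, and the right side has negative derivative in $\xi$. Hence the solution is unique and smooth. For $q<q(a,s)$ the right side of~(\ref{fixed}) exceeds the left side. Moreover $q(a,s)\downarrow f(a)$ as $s\downarrow0$, and $q(a,s)\to1$ as $s\to\infty$.

\begin{proposition}\label{estimators}
Fix $p\in(0,1]$, $s>0$ and $\delta>0$. There are a number $\tilde q\in(0,1)$ with $\tilde q>q(p\alpha,s)-\delta$, a vector $x$ depending only on $(\chi^p,V)$, and vectors $x^{(t)}$ depending only on $(\chi^p_{-t},V)$, with the following properties.

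(i) Both $(b,\ip\phi x)$ and $(b,\ip\phi{x^{(t)}})$ converge, in law and with all moments, to $(\omega+\omega',\omega)$. Here $\omega$ and $\omega'$ are independent circular complex Gaussians with variances $\tilde q$ and $1-\tilde q$.

(ii) $\E\|\Lambda(xx^*-\tilde qI)\|_2^2=o(d)$.
\end{proposition}

The proof is in Appendix~\ref{app-trees}. It gives three lower bounds: with $q=q(p\alpha,s)$,
\begin{equation}\label{lower}
\liminf Q(p,s)\ge q,\qquad \liminf L(p,s)\ge\ell(q),\qquad \liminf\E R_{p,s}^2\ge1+q^2 .
\end{equation}
For the first, (i) and~(\ref{povm}) show that $\E\ip x\psi/d$ and $\E\|x\|^2/d$ both tend to $\tilde q$. Therefore
\begin{equation}\label{distance}
0\le\E\|m-x\|^2/d=Q(p,s)-\tilde q+o(1).
\end{equation}
For the other two, put $\tilde R=|\ip\phi{x^{(t)}}|^2+1-\tilde q$ and $R=R_{p,s}$. We have
\[
R\ln R\ge R\ln\tilde R+R-\tilde R,\qquad R^2\ge2R\tilde R-\tilde R^2 .
\]
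In the expectations of the right sides, $R$ may be replaced by $|b|^2$. By (i), these expectations tend to $\ell(\tilde q)$ and $1+\tilde q^2$. Letting $\delta\to0$ proves~(\ref{lower}).

Without any outcomes we have
\begin{equation}\label{Qzero}
Q(0,s)\to s/(1+s)=q(0,s).
\end{equation}
The estimator $\sqrt s\,V/(1+s)$ gives the lower bound. By symmetry $\E[\psi|V]$ is parallel to $V$, so $Q(0,s)\le\E[|\ip V\psi|^2/(d\|V\|^2)]$. This tends to $s/(1+s)$ by bounded convergence.

\subsection{The area identity and the upper bound}

Let $\mathcal I(p,s)$ be the mutual information between $\psi$ and $(\chi^p,V)$, divided by $d$. The derivative of the mutual information of a complex Gaussian channel with respect to $s$ is the minimum mean square error~\cite{gsv}. Applying this conditionally on $\chi^p$ gives $\partial_s\mathcal I=1-Q$.

As a function of $p$, $\mathcal I$ is a polynomial, obtained by averaging over the set of retained indices. Differentiating it gives
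\[
\partial_p\mathcal I=\frac1d\sum_tI(\psi;\phi_t\,|\,\chi^p_{-t},V)=\frac Nd\Big(\E[|b|^2\ln|b|^2]-L\Big).
\]
The last equality holds because $\phi_t$ has density $|b|^2$ given $\psi$, and density $R_{p,s}$ given $(\chi^p_{-t},V)$, with respect to $\mu_t$. Integrating around a rectangle yields, for $0\le s_0<s_1$,
\begin{equation}\label{area}
\frac Nd\int_0^1[L(p,s_1)-L(p,s_0)]\,\dd p=\int_{s_0}^{s_1}[Q(1,s)-Q(0,s)]\,\dd s .
\end{equation}
Fix $s_0>0$, use the upper bound on $L(p,s_1)$, and let $s_1\to\infty$:
\begin{equation}\label{area1}
\frac Nd\int_0^1L(p,s_0)\,\dd p+\int_{s_0}^\infty[Q(1,s)-Q(0,s)]\,\dd s\le\alpha\,\ell(1)+o(1).
\end{equation}

On the other hand, differentiating~(\ref{fixed}) gives $\partial_aq=h(q)\,\partial_sq=\partial_s\ell(q)$. Integration over $[0,\alpha]\times[s_0,\infty)$ gives
\begin{equation}\label{area2}
\alpha\int_0^1\ell\big(q(p\alpha,s_0)\big)\,\dd p+\int_{s_0}^\infty[q(\alpha,s)-q(0,s)]\,\dd s=\alpha\,\ell(1).
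\end{equation}
The integrands in~(\ref{area1}) are nonnegative. By~(\ref{lower}) and~(\ref{Qzero}), their lower limits are at least the integrands in~(\ref{area2}). The negative parts of the differences therefore tend to zero in $L^1$, by dominated convergence. Comparing~(\ref{area1}) with~(\ref{area2}) shows that the positive parts do too. Since $Q(1,\cdot)$ is monotone, $q(\alpha,\cdot)$ is continuous and $s_0$ is arbitrary,
\begin{equation}\label{Qlimit}
Q(1,s)\to q(\alpha,s)\qquad\text{for every }s>0 .
\end{equation}

From now on $m=\E[\psi|\chi,V]$, $q=q(\alpha,s)$ and $M=\E[mm^*|\chi]$. We claim that
\begin{equation}\label{sandwich}
0\le\Gamma-M=\E\big[(\psi-m)(\psi-m)^*\,\big|\,\chi\big]\le I/s .
\end{equation}
Indeed, given $\chi$ and a unit vector $u$, the number $\ip uV/\sqrt s$ estimates $\ip u\psi$ with mean square error $1/s$. The conditional mean $\ip um$ does at least as well.

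It follows that $\|\Gamma\|\le\tr M+1/s$, so $F\le Q(1,s)+1/(sd)$. Let $d\to\infty$ and then $s\to0$. This proves the upper bound in Theorem~\ref{main}.

\subsection{Removing the hint}

We need two more facts about diffuse schemes. The first is that $m$ inherits property (ii):
\begin{equation}\label{flat}
\E\|\Lambda(mm^*-qI)\|_2^2=o(d).
\end{equation}
For any function $\theta$, the Schwarz inequality and~(\ref{povm}) give
\[
\frac1d\Big\|\int\theta(\phi)\,\Pi_\phi\,\nu(\dd\phi)\Big\|_2^2\le\int|\theta|^2\,\mu(\dd\phi).
\]
Take $x$ from Proposition~\ref{estimators} with $p=1$. By~(\ref{distance}) and~(\ref{Qlimit}), $\E|\ip\phi{m-x}|^2\to q-\tilde q\in[0,\delta)$. The sixth moments of $\ip\phi m$ and $\ip\phi x$ are at most $6+o(1)$, by Jensen's inequality and (i). H\"older's inequality then bounds the $L^2$ norm of $\theta=|\ip\phi m|^2-|\ip\phi x|^2$ by $C\delta^{1/8}+o(1)$. Here and below, $C$ denotes absolute constants. Now (ii) gives~(\ref{flat}) as $\delta\to0$.

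The map $\Lambda$ preserves the trace, so~(\ref{flat}) implies
\begin{equation}\label{norm}
\|m\|^2/d\to q\quad\text{and}\quad\tr M/d\to q\qquad\text{in }L^2 .
\end{equation}
By~(\ref{sandwich}), $\tr\Gamma^2\le\|\Gamma\|\tr M+d/s$. Hence $\E\tr\Gamma^2/d^2\le qF+o(1)$. Since $q\to f(\alpha)$ as $s\to0$, the lower bound in Theorem~\ref{main} will follow from
\begin{equation}\label{purity}
\liminf\E\tr\Gamma^2/d^2\ge f(\alpha)^2 .
\end{equation}

The second fact is
\begin{equation}\label{Sigma}
\liminf\Sigma\ge1+f(\alpha)^2,\qquad\text{where}\quad\Sigma=\E\int\ev\phi\Gamma^2\,\mu(\dd\phi).
\end{equation}
To prove it, note that $R_{p,0}$ is a conditional expectation of both $R_{p,s}$ and $\ev\phi\Gamma$. In particular $\E R_{p,0}^2\le\Sigma$. Regarded as probability densities, $R_{p,s}$ and $R_{p,0}$ have relative entropy $D_p=L(p,s)-L(p,0)$. Pinsker's inequality and the bound on third moments give
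\[
\E R_{p,s}^2-\E R_{p,0}^2=\E(R_{p,s}-R_{p,0})^2\le C\big(\E|R_{p,s}-R_{p,0}|\big)^{1/2}\le CD_p^{1/4}.
\]
By~(\ref{area}), $\int_0^1D_p\,\dd p\le sd/N$. Average over $p\in[p_0,1]$ and use~(\ref{lower}) with Fatou's lemma:
\[
\liminf\Sigma\ge1+f(p_0\alpha)^2-C\Big[\frac{s}{\alpha(1-p_0)}\Big]^{1/4}.
\]
Letting $s\to0$ and then $p_0\to1$ proves~(\ref{Sigma}).

\subsubsection{Designs}

Under~(\ref{A}), $\Sigma\le[1+o(1)](1+\E\tr\Gamma^2/d^2)$. Thus~(\ref{Sigma}) implies~(\ref{purity}), and case (A) is proved.

\subsubsection{Single-qubit schemes}

Under~(\ref{B}), the map $\Lambda$ is the $n$-th tensor power of the one-qubit map $A\mapsto(A+I\tr A)/3$. Hence
\begin{equation}\label{pauli}
\Lambda(A)=\frac1d\sum_P3^{-|P|}\tr(PA)\,P=\frac1d\sum_P3^{-|P|}PAP .
\end{equation}
The quantity $\Sigma$ could now be large because the data confuse $\psi$ with $P\psi$. We exclude this in two steps. The first, proved in Appendix~\ref{app-pauli}, disposes of strings of high weight.

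\begin{lemma}\label{high}
For each fixed $k$ there is $\Delta=\Delta(\psi)\ge0$ with $\E\Delta\to0$ such that
\[
\Lambda(\psi\psi^*)\le(1+3^{-k}+\Delta)\,I+\frac1d\sum_{|P|\le k}3^{-|P|}P\psi\psi^*P .
\]
\end{lemma}

Put $r_P=\E\tr(\Gamma P\Gamma P)/d^2\ge0$, so that $r_I=\E\tr\Gamma^2/d^2$. We have $\Sigma=\E\tr[\Gamma\Lambda(\psi\psi^*)]/d$. The lemma and~(\ref{Sigma}) therefore give
\begin{equation}\label{weighted}
f(\alpha)^2-3^{-k}-o(1)\le\sum_{|P|\le k}3^{-|P|}r_P\le\frac23\,r_I+\frac13\sum_{|P|\le k}r_P .
\end{equation}

The second step is the bound
\begin{equation}\label{unweighted}
\sum_{|P|\le k}r_P\le q^2+o(1).
\end{equation}
By~(\ref{sandwich}), $\tr(\Gamma P\Gamma P)\le\tr(MPMP)+2d/s$. There are $o(d)$ strings of weight at most $k$, so
\[
\sum_{|P|\le k}r_P\le\frac1{d^2}\,\E\Big[\tr M\cdot\Big\|\sum_{|P|\le k}Pmm^*P\Big\|\Big]+o(1).
\]
The operator norm here is the maximum of $\|Km\|^2$ over $K=\sum_{|P|\le k}c_PP$ with $\sum|c_P|^2=1$.

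A Hermitian combination $H$ of strings of weight at most $k$ obeys the hypercontractive inequality $\tr H^4/d\le9^k(\tr H^2/d)^2$~\cite{mo}. Splitting $K$ into Hermitian and anti-Hermitian parts gives $\tr(K^*K)^2/d\le16\cdot9^k$. The Pauli expansion of $K^*K$ has identity coefficient one and weights at most $2k$. By the Schwarz inequality,
\[
\|Km\|^2\le\|m\|^2+4\cdot3^k\Big(\sum_{0<|P|\le2k}\ev mP^2\Big)^{1/2}.
\]
Equations~(\ref{flat}) and~(\ref{pauli}) give $\sum_{P\ne I}9^{-|P|}\,\E\ev mP^2=o(d^2)$. The last term above thus has mean $o(d)$. Together with $\tr M\le d$ and~(\ref{norm}), this proves~(\ref{unweighted}).

Insert~(\ref{unweighted}) into~(\ref{weighted}), and let $d\to\infty$, $s\to0$ and $k\to\infty$ in this order. The result is~(\ref{purity}). The proof of Theorem~\ref{main} is complete.

\section{Conclusions}\label{conclusions}

For a Haar-random pure state and a number of copies proportional to a large dimension, random bases, 2-designs and random Pauli measurements are equally good. Their fidelity is the curve~(\ref{curve}), which no diffuse scheme exceeds. Within the diffuse class, entangling the qubits of a copy therefore brings no gain in the limit. Classical communication between copies does bring a gain, at every ratio $N/d$. The asymptotic equivalence of fixed and collective measurements found in~\cite{bmm} is recovered as $N/d\to\infty$, up to about $d\ln(N/d)$ copies.

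Several questions remain. We expect the upper bound $f(\alpha)$ to hold for fixed schemes that are not diffuse, but we have not proved it. We have not found the best adaptive fidelity, nor an efficient way to compute the optimal guess. Finally, if the parameters in the question of~\cite{bmm} are counted as the $d^2-1$ components of the Bloch vector, then $N/d$ diverges, and our theorems do not decide the comparison.

\appendix

\section{Tree estimators}\label{app-trees}

We prove Proposition~\ref{estimators}. The expansion of polynomial message passing in trees follows Bayati, Lelarge and Montanari~\cite{blm}. The bound on graphs by products of contractions adapts an idea of Mingo and Speicher~\cite{ms}, and the survival of cactus graphs is familiar from traffic probability~\cite{male}.

\subsection{Graph integrals}

Let $G$ be a finite connected directed multigraph. Give each vertex $v$ a phase-invariant measure $\nu_v$ on unit vectors with $\int\Pi_\phi\,\nu_v(\dd\phi)=I$, and put
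\[
W(G)=\frac1d\int\prod_{\text{edges }(u,v)}\ip{\phi_u}{\phi_v}\ \prod_v\nu_v(\dd\phi_v).
\]
Loops contribute a factor one and will be ignored. A \emph{block} is a maximal connected subgraph without a cut vertex. We call $G$ a \emph{cactus} if it is a single vertex or if every block is a directed cycle, cycles of length two included. In a cactus, no two vertices are joined by three edge-disjoint paths, directions being ignored.

\begin{lemma}\label{graph}
Always $|W(G)|\le1$. If $G$ is a cactus, $W(G)=1$. If $G$ is not a cactus and every $\nu_v$ equals $\nu$, then $|W(G)|\le\sqrt\kappa$.
\end{lemma}

\begin{proof}
By phase invariance, $W=0$ unless in-degree equals out-degree at every vertex. Assume this. Then $G$ is an edge-disjoint union of directed cycles, so every block has the same property.

Consider one block, and allow extra factors $w_v(\phi_v)$ with $|w_v|\le1$. Choose any vertex $v_0$ of the block and an edge joining it to a vertex $v_*$. The vertices can be ordered from $v_0$ to $v_*$ so that each of the others has an earlier and a later neighbor. This is the $st$-numbering theorem~\cite{lec}.

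Attach a copy of $\mathbb C^d$ to each edge. A vertex with both earlier and later edges acts from the former to the latter as
\[
\int w_v(\phi)\,\Phi_+\Phi_-^*\,\nu_v(\dd\phi),
\]
where $\Phi_\pm$ are nonempty tensor products of copies of $\phi$ and $\bar\phi$. Bounding all but one of the tensor factors by $I$ gives $\int\Phi_\pm\Phi_\pm^*\,\nu_v(\dd\phi)\le I$. By the Schwarz inequality, the vertex acts as a contraction.

First fix $\phi_{v_0}$, and regard the chosen edge as leading from $v_*$ to a second copy of $v_0$ placed last. Now $v_*$ also acts as a contraction. The integral over all vertices except $v_0$ is a matrix element of a contraction between unit vectors. It is therefore a function of $\phi_{v_0}$ of modulus at most one. For a directed cycle without extra factors it equals one. Integrating out the end blocks of $G$ one after another proves the first two claims.

If some block is not a cycle, integrate out all the others and choose $v_0$ of degree at least four in it. Leaving the chosen edge in place, we get $d\,W=\ip{T_*}{\mathcal CT_0}$ with $\mathcal C$ a contraction. The vectors $T_0$ and $T_*$ have the form $\int w\,\Phi\,\nu(\dd\phi)$ with $|w|\le1$. They have at least four and two tensor factors, respectively. Thus
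\[
\|T_0\|^2\le\iint|\ip\phi{\phi'}|^4\,\nu(\dd\phi)\,\nu(\dd\phi')=\kappa d,
\]
and likewise $\|T_*\|^2\le d$. This proves the last claim.
\end{proof}

\subsection{Gaussian limits}

A \emph{diagram} is a finite connected directed multigraph whose vertices carry vectors. There are three kinds of vertices.
\begin{itemize}
\item A \emph{source} has degree one and carries $\psi$ or $Z$.
\item An \emph{observed} vertex has a label $t\in\{1,\dots,N\}$. It carries the outcome $\phi_t$ and contributes a factor $\epsilon_t$.
\item An \emph{integrated} vertex has a label $t$. It carries its own variable, which is integrated against $\mu_t$.
\end{itemize}
At least one vertex is labeled. Each edge contributes the inner product of the vectors at its ends. The \emph{value} of the diagram is the integrated product of all factors, summed over the labelings that obey a given list of constraints $t_u\ne t_v$.

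The expected value of a fixed diagram, divided by $d$, is computed in three steps.

(1) Split the sum according to which labels coincide.

(2) Average over the outcomes, given $\psi$. The observed vertices with a common label $t$ merge into one vertex with measure $p\,|\ip\phi\psi|^2\mu_t(\dd\phi)$. This attaches two new $\psi$ sources to it.

(3) Average over $Z$ and $\psi$ by Wick's formula. Sources of the same kind are paired, a bra with a ket, and each pair becomes an edge. For $k$ pairs of $\psi$ sources, the uniform law on the sphere adds the common factor $d^k/[d(d+1)\cdots(d+k-1)]$, which tends to one.

Each of the finitely many resulting terms is a connected graph $G$, say with $j$ vertices. Apart from powers of $p$ and the factor just mentioned, it contributes $d^{-j}\sum W(G)$. The sum is over labelings, and a vertex labeled $t$ has $d$ times the measure $\mu_t$.

If an integrated vertex shares its label with another vertex, there are $O(N^{j-1})$ labelings, and the term is $O(1/d)$ by Lemma~\ref{graph}. Otherwise the $j$ labels range over distinct values. Dropping distinctness again costs $O(1/d)$, and the free sums then replace every vertex measure by $\nu$. Since $\kappa\to0$, we obtain the following rule.

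\emph{Only identifications of observed vertices and pairings of sources that produce a cactus survive in the limit. Such a term contributes a factor $a=p\alpha$ for each merged observed vertex and a factor $\alpha$ for each integrated vertex.}

Take a diagram that is a tree, choose a labeled vertex as its root, and multiply the integrand by the vector that the root carries. A \emph{tree vector} is a finite linear combination of such vectors and of $\psi$ and $Z$, with coefficients independent of $d$. For a tree vector $x$, let $x^{(t)}$ be the same sum restricted to labelings that avoid $t$. By the rule,
\[
[x,y]=\lim\E\ip xy/d
\]
exists for all tree vectors. It is a positive semidefinite Hermitian form.

\begin{lemma}\label{gauss}
Let $x_1,\dots,x_r$ be tree vectors and $(t,\phi)$ a probe. All mixed moments of the $\ip\phi{x_i}$ converge to those of circular complex Gaussians $\omega_i$ with $\E\bar\omega_i\omega_j=[x_i,x_j]$. The same holds if any of the $x_i$ are replaced by $x_i^{(t)}$. Moreover, every tree vector $x$ satisfies $\E\|\Lambda(xx^*-[x,x]I)\|_2^2=o(d)$.
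\end{lemma}

\begin{proof}
By linearity, a mixed moment reduces to $1/N$ times the expected value of a diagram in which several trees hang from one integrated vertex, the probe. A tree may be a single source. Replacing $x_i$ by $x_i^{(t)}$ only adds constraints involving the probe, which do not affect the limit.

Identifications and pairings link the trees into clusters that meet only at the probe. The edges from the probe to one cluster lie in a single block, or form a loop. So in a cactus each cluster consists of exactly two trees, one from a factor $\ip{x_i}\phi$ and one from a factor $\ip\phi{x_j}$. The whole graph is a cactus exactly when each cluster forms one with the probe. The limit therefore factorizes into a sum over matchings of the second moments $\lim\E\ip{x_i}\phi\ip\phi{x_j}=[x_i,x_j]$. This is the Gaussian moment formula.

For the last claim, put $c=[x,x]$ and expand the square. It suffices to show that
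\[
\frac1d\,\E\iint|\ip\phi{\phi'}|^2\,|\ip\phi x|^2\,|\ip{\phi'}x|^2\,\nu(\dd\phi)\,\nu(\dd\phi')\to c^2 .
\]
Two edges already join $\phi$ and $\phi'$. Any link between the trees at $\phi$ and those at $\phi'$ would create a third path. Hence the sum over cacti factorizes into $c\cdot c$.
\end{proof}

\subsection{The iteration}

Call $x$ an \emph{estimator} if it is a tree vector built only from observed vertices and from sources in the combination $V=\sqrt s\,\psi+Z$. Then $x$ depends only on $(\chi^p,V)$, and $x^{(t)}$ only on $(\chi^p_{-t},V)$. Say that $x$ has \emph{quality} $\tilde q\in(0,1)$ if $[\psi,x]=[x,x]=\tilde q$. By Lemma~\ref{gauss}, such an estimator has properties (i) and (ii) of Proposition~\ref{estimators}. The estimator $\sqrt s\,V/(1+s)$ has quality $s/(1+s)$. It remains to improve the quality.

Let $x$ have quality $\tilde q$, and write $(b,\omega)$ for the Gaussian limit in (i). Let $g(\omega)=\omega\,\rho(|\omega|^2)$ with $\rho$ a real polynomial. Define the tree vectors
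\begin{align*}
y&=\sum_t\epsilon_t\,\phi_t\,g\big(\ip{\phi_t}{x^{(t)}}\big),\\
w&=p\sum_t\int\phi\,|\ip\phi\psi|^2\,g\big(\ip\phi{x^{(t)}}\big)\,\mu_t(\dd\phi).
\end{align*}
Let $u$ be any tree vector, with Gaussian limit $\omega_u$. Lemma~\ref{gauss} and Gaussian integration by parts give
\[
[u,w]=a\,\E\big[\bar\omega_u|b|^2g(\omega)\big]=A\,[u,\psi]+B\,[u,x],
\]
where
\[
A=a\,\E[\bar b\,g(\omega)]=a\,\E[\bar\omega\,g(\omega)],\qquad B=a\,\E[|b|^2\partial_\omega g(\omega)].
\]
Hence $w-A\psi-Bx$ is a null vector of the form $[\cdot,\cdot]$.

Write $y-w=\sum_ty_t$, collecting the terms with root label $t$. Each $y_t$ has mean zero given all variables other than $(\epsilon_t,\phi_t)$. Thus $y-w$ is orthogonal to $\psi$ and $Z$. We claim that
\begin{equation}\label{variance}
[y-w,y-w]=\sigma^2:=a\,\E\big[|b|^2|g(\omega)|^2\big].
\end{equation}
By~(\ref{povm}), the $t$-th term of $w$ has squared norm at most $d^{-1}\int|\ip\phi\psi|^4|g|^2\,\mu_t(\dd\phi)$. These terms are negligible in $d^{-1}\sum_t\E\|y_t\|^2$, which therefore tends to $\sigma^2$.

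For $t\ne t'$, let $y_t^{(t')}$ be the part of $y_t$ that avoids the label $t'$. It does not depend on $(\epsilon_{t'},\phi_{t'})$, and it has the same mean zero property as $y_t$. Therefore
\[
\E\ip{y_t}{y_{t'}}=\E\ip{y_t-y_t^{(t')}}{\,y_{t'}-y_{t'}^{(t)}} .
\]
In every term on the right, the label of each root recurs in the other tree. If a root is integrated, the sum over $t\ne t'$ is negligible by the rule. If both roots are observed, then after merging they are joined by three edge-disjoint paths: the direct edge and one path in each tree. The graph is not a cactus, so the sum is again negligible. This proves~(\ref{variance}).

Up to a null vector, the estimator $\sqrt s\,V+y-Bx$ equals $(s+A)\psi+\sqrt s\,Z+(y-w)$. The three summands are orthogonal. If $s+A\ne0$, a suitable multiple of this estimator has quality $q'$, where
\[
\frac{q'}{1-q'}=\frac{(s+A)^2}{s+\sigma^2}.
\]
For the function $\rho(z)=1/(z+1-\tilde q)$ we would have $A=\sigma^2=a\,h(\tilde q)$. Both $A$ and $\sigma^2$ are continuous in $\rho$ in the $L^2$ space of the weight $z(z+1-\tilde q)e^{-z/\tilde q}$ on $(0,\infty)$. Polynomials are dense in that space, because the weight has exponential tails. So $q'/(1-q')$ can be made arbitrarily close to $s+a\,h(\tilde q)$.

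Let $q^*$ be the supremum of all qualities. If $q^*<q(a,s)$, then $s+a\,h(q^*)>q^*/(1-q^*)$. One step from a quality close to $q^*$ would then exceed $q^*$. Hence $q^*\ge q(a,s)$, which proves Proposition~\ref{estimators}.

\section{Pauli strings of high weight}\label{app-pauli}

We prove Lemma~\ref{high}. Put $k_n=\lfloor\sqrt n\rfloor$. The number of strings of weight at most $k_n$ is $D\le(3n+1)^{k_n}=d^{o(1)}$.

For these strings, the unit vectors $P\psi/\sqrt d$ have pairwise inner products of mean square $1/(d+1)$. Their Gram matrix $\mathsf G$ thus satisfies $\E\|\mathsf G-I\|_2\le D/\sqrt d\to0$, and
\[
\Big\|\frac1d\sum_{k<|P|\le k_n}3^{-|P|}P\psi\psi^*P\Big\|\le3^{-k}\|\mathsf G\|\le3^{-k}+\|\mathsf G-I\|_2 .
\]

For the remaining strings, put $\mathcal L(A)=d^{-1}\sum_{|P|>k_n}3^{-|P|}PAP$. Since $\mathcal L(I)\le I$, it suffices to show that $\E\|\mathcal L(\psi\psi^*-I)\|\to0$. Let $Z,Z'$ be independent standard complex Gaussian vectors. Jensen's inequality, followed by the rotation $(Z\pm Z')/\sqrt2$, gives
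\[
\E\|\mathcal L(\psi\psi^*-I)\|\le\E\|\mathcal L(ZZ^*-Z'Z'^*)\|\le2\,\E\|\mathcal L(ZZ'^*)\| .
\]

For matrices $A_i$ with dimensions at most $d^2$, the noncommutative Khintchine inequality~\cite{tropp} states that
\[
\E\Big\|\sum_iZ_iA_i\Big\|\le C\sqrt{\ln d}\,\Big(\Big\|\sum_iA_iA_i^*\Big\|^{1/2}+\Big\|\sum_iA_i^*A_i\Big\|^{1/2}\Big).
\]
The two terms are the norms of the block row and the block column formed by the $A_i$. Apply the inequality first in $Z'$ and then in $Z$, as in~\cite{hp}. This bounds $\E\|\mathcal L(ZZ'^*)\|$ by $C\ln d$ times the largest norm of four matrices. All four have the entries
\[
\frac1d\sum_{|P|>k_n}3^{-|P|}P_{ui}P_{jv},
\]
with $u$ in the row index, $v$ in the column index, and each of $i,j$ on either side.

With row index $(u,i)$ the norm is at most $3^{-k_n}$, since the matrices $P/\sqrt d$ are orthonormal.

With row index $(u,j)$ the matrix is $d^{-1}\sum_{|P|>k_n}3^{-|P|}P\otimes P$. By~(\ref{B}), the sum over all strings has norm $(2/3)^n$. The omitted strings contribute at most $D/d$.

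With row index $u$ alone, or column index $v$ alone, the squared norm is $d^{-1}\sum_{|P|>k_n}9^{-|P|}\le(2/3)^n$.

All four norms are $o(1/n)$, which proves the lemma.

\section{One step adaptive schemes}\label{app-adaptive}

We prove Theorem~\ref{adaptive}. Rounding of the batch sizes has no effect on the limits.

\subsection{The case $\alpha\le1$}

Put $\beta=\alpha/2$ and $\tau=\beta/(1+\beta)$. Measure $\beta d$ copies in one fixed basis, and let $n_i$ count the outcomes $i$. Under the Haar prior, the counts are uniform over all nonnegative integer vectors with the given sum. They therefore have the law of independent geometric variables of mean $\beta$, conditioned on their sum. The conditioning event has probability of order $d^{-1/2}$, so by Chebyshev's inequality the law of large numbers still applies.

Fix an integer $j$, and let $\mathcal K$ be spanned by the basis vectors with $n_i\ge j$. Then $\dim\mathcal K/d\to\tau^j$ in probability. Given the counts, the numbers $|\psi_i|^2/d$ have a Dirichlet law with parameters $n_i+1$. The weight of the state in $\mathcal K$ thus tends in probability to $\tau^jw_j$, where
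\[
w_j=1+\frac j{1+\beta}.
\]

Measure each remaining copy in an independent Haar-random basis of $\mathcal K$, completed by any basis of $\mathcal K^\perp$. The outcomes in $\mathcal K$ are those of the random scheme on the normalized projection of $\psi$. Their number, divided by $\dim\mathcal K$, tends in probability to $\beta w_j$.

The optimal guess for the random scheme can be taken unitarily covariant, so its fidelity is the same for every input state. By Theorem~\ref{main}, using this guess in $\mathcal K$ gives the limiting overall fidelity
\[
\tau^j\,w_j\,f(\beta w_j).
\]
This is positive once $j$ is so large that $\beta w_j>1$, whereas $f(\alpha)=0$.

\subsection{The case $\alpha>1$}

Strict concavity gives $h(q)<q$ for $0<q<1$. By continuity of $f$ we can choose $\alpha_0\in(1,\alpha)$ such that $f_0=f(\alpha_0)>h(f(\alpha))$. Then choose $\beta\in(0,\alpha-\alpha_0)$ such that
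\[
s:=\beta f_0>(\alpha-\alpha_0)\,h(f(\alpha)).
\]
At $q=f(\alpha)$ we have $s+\alpha_0h(q)>\alpha h(q)=q/(1-q)$. Hence $q(\alpha_0,s)>f(\alpha)$. Fix $\delta>0$ so small that
\[
q_1:=q\big(\alpha_0,s/(1+\delta^2)\big)>f(\alpha).
\]
We use three batches, of sizes $\alpha_0d$, $\beta d$ and $\gamma d$, where $\gamma=\alpha-\alpha_0-\beta>0$. Only the settings of the second batch depend on earlier outcomes. Its purpose is to manufacture a hint of strength $s$.

\emph{First batch.} Use the random scheme. Let $\chi$ be its record and $e$ the optimal guess, with an independent uniform phase. Put $c=\ip e\psi/\sqrt d$. By Theorem~\ref{main}, $\E|c|^2\to f_0$.

Let $m$ be the posterior mean with an auxiliary hint of any strength $s'>0$. Then $\sqrt d\,|c|\le\|m\|+|\ip e{\psi-m}|$. Equations~(\ref{sandwich}) and~(\ref{norm}), with $s'\to0$, show that $|c|^2\le f_0+o(1)$ in probability. Since the mean tends to $f_0$, we get $|c|^2\to f_0$ in probability.

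Put $\psi'=\psi\,\bar c/|c|$. As the phase of $e$ is uniform, $(\psi',\chi)$ has the same law as $(\psi,\chi)$. Write $\psi'=|c|\sqrt d\,e+\psi_\perp$.

\emph{Second batch.} Take a basis unbiased to $e$. For each copy, rotate it by an independent Haar-random unitary of $e^\perp$. The outcomes have the form $(e+z_t)/\sqrt d$. The vector $z_t$ has density $\big||c|+\ip z{\psi_\perp}/\sqrt d\,\big|^2$ with respect to the uniform law on the sphere of radius $\sqrt{d-1}$ in $e^\perp$. Form
\[
V'=f_0\sqrt{\beta d}\;e+\frac1{\sqrt{\beta d}}\sum_tz_t .
\]

Condition on $(\psi,\chi,e)$. Then $\E z_t=|c|\,\psi_\perp/\sqrt d$, and the component of $z_t$ along $\psi_\perp$ has bounded moments. So the projection of $V'$ on the plane of $e$ and $\psi$ differs from $\sqrt s\,\psi'$ by a vector whose squared norm has overall mean $o(d)$.

On the orthogonal complement of this plane, the law of each $z_t$ is unitarily invariant. The projection $S$ of $V'$ on this complement therefore has a uniform direction. The inner products between the projections of different $z_t$ are uncorrelated and have mean square $O(d)$. Hence $\|S\|^2$ has mean $d-O(1)$ and variance $O(d)$.

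Keep the direction of $S$, give it an independent length distributed as that of a standard complex Gaussian vector in dimension $d-2$, and add an independent standard Gaussian vector in the plane. The result is a standard Gaussian vector $Z$, independent of $(\psi,\chi,e)$. With $V=\sqrt s\,\psi'+Z$ we have
\begin{equation}\label{coupling}
\E\|V-V'\|^2=o(d).
\end{equation}

Let $U=V+\delta Z'$, with $Z'$ a new standard Gaussian vector. Let $u(\chi,U)$ be a unit vector along $\E[\psi'|\chi,U]$, and let $\varphi(U)=|\ip{u(\chi,U)}\psi|^2/d$ be its fidelity. Jensen's inequality and~(\ref{Qlimit}) give $\liminf\E\varphi(U)\ge q_1$.

The observer does not have $U$, but can draw samples of $V'+\delta Z'$. Condition on everything except $Z'$, and let $\mathbb P$ and $\mathbb P'$ be the laws of $V+\delta Z'$ and $V'+\delta Z'$. Their relative entropy is $\|V-V'\|^2/\delta^2$, which is $o(d)$ in probability by~(\ref{coupling}).

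Let $\bar\varphi$ be the mean of $\varphi$ under $\mathbb P$, and fix $\varepsilon\in(0,1)$. The event $\mathcal E=\{\varphi\ge\bar\varphi-\varepsilon\}$ has $\mathbb P(\mathcal E)\ge\varepsilon$. The data processing inequality gives
\[
\mathbb P(\mathcal E)\,\ln\frac1{\mathbb P'(\mathcal E)}\le\frac{\|V-V'\|^2}{\delta^2}+\ln2 .
\]
Hence $\ln[1/\mathbb P'(\mathcal E)]=o(d)$ in probability. For a fixed $\lambda>0$, draw $\lceil\exp(\lambda d)\rceil$ independent samples $U_i$ from $\mathbb P'$. With probability tending to one, some candidate $u(\chi,U_i)$ has fidelity at least $\bar\varphi-\varepsilon$.

\emph{Third batch.} Use the random scheme to select a candidate, as in shadow estimation~\cite{hkp}. For a unit vector $u$ and an outcome $\phi$, the variable $(d+1)|\ip\phi u|^2-1$ has mean $|\ip u\psi|^2/d$. It is subexponential with an absolute constant, because H\"older's inequality gives $\E(d\,|\ip\phi u|^2)^k\le(k+1)!$.

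Take $\lambda$ to be a sufficiently small multiple of $\gamma\varepsilon^2$. By Bernstein's inequality and a union bound, the $\gamma d$ outcomes estimate the fidelities of all candidates within $\varepsilon$, with probability tending to one. Guess the candidate with the largest estimate. The average fidelity is at least $\E\bar\varphi-3\varepsilon-o(1)\ge q_1-3\varepsilon-o(1)$. For small $\varepsilon$ its lower limit exceeds $f(\alpha)$. This proves Theorem~\ref{adaptive}.

\begin{thebibliography}{99}
\bibitem{bmm} E.~Bagan, A.~Monras and R.~Mu\~noz-Tapia, \emph{Estimation of qubit pure states with collective and individual measurements}, arXiv:quant-ph/0412027.
\bibitem{mp} S.~Massar and S.~Popescu, Phys. Rev. Lett. \textbf{74}, 1259 (1995).
\bibitem{hayashi} M.~Hayashi, J. Phys. A \textbf{31}, 4633 (1998).
\bibitem{gm} R.~D.~Gill and S.~Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
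\bibitem{yxz} Z.~Yang, B.~Xiao and H.~Zhu, \emph{Sharp uniform Fisher information bounds from projective designs}, arXiv:2611.17288.
\bibitem{liliu} W.~Li and J.~Liu, \emph{The exact information cost of randomized measurements in quantum metrology}, arXiv:2611.00599.
\bibitem{krt} R.~Kueng, H.~Rauhut and U.~Terstiege, Appl. Comput. Harmon. Anal. \textbf{42}, 88 (2017).
\bibitem{gkkt} M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng and J.~A.~Tropp, J. Phys. A \textbf{53}, 204001 (2020).
\bibitem{grewal} S.~Grewal, M.~Gupta, W.~He, A.~Sen and M.~Singhal, \emph{Nearly time-optimal pure state tomography with Pauli measurements}, arXiv:2601.04444.
\bibitem{zhu} H.~Zhu, \emph{Quantum measurements in the light of quantum state estimation}, arXiv:2111.02841.
\bibitem{hf} C.~J.~Happ and M.~Freyberger, \emph{Simple adaption of measurements for qudit estimation}, arXiv:1108.2165.
\bibitem{barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a, Proc. Natl. Acad. Sci. USA \textbf{116}, 5451 (2019).
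\bibitem{mm} M.~Mondelli and A.~Montanari, Found. Comput. Math. \textbf{19}, 703 (2019).
\bibitem{maillard} A.~Maillard, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a, \emph{Phase retrieval in high dimensions: statistical and computational phase transitions}, arXiv:2006.05228.
\bibitem{db} R.~Dudeja and M.~Bakhshizadeh, \emph{Universality of linearized message passing for phase retrieval with structured sensing matrices}, arXiv:2008.10503.
\bibitem{siekierski} N.~Siekierski, K.~Chandramouli, C.~K\"ummerle, B.~N.~Bakalov and D.~Baron, \emph{Approximate message passing for quantum state tomography}, arXiv:2511.12857.
\bibitem{kr} A.~Klappenecker and M.~R\"otteler, \emph{Mutually unbiased bases are complex projective 2-designs}, in Proc. IEEE ISIT (2005).
\bibitem{mmru} C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke, IEEE Trans. Inf. Theory \textbf{55}, 4793 (2009).
\bibitem{dm} Y.~Deshpande and A.~Montanari, \emph{Information-theoretically optimal sparse PCA}, in Proc. IEEE ISIT (2014).
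\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{mo} A.~Montanaro and T.~J.~Osborne, \emph{Quantum boolean functions}, Chicago J. Theor. Comput. Sci. (2010), arXiv:0810.2435.
\bibitem{blm} M.~Bayati, M.~Lelarge and A.~Montanari, Ann. Appl. Probab. \textbf{25}, 753 (2015).
\bibitem{ms} J.~A.~Mingo and R.~Speicher, J. Funct. Anal. \textbf{262}, 2272 (2012).
\bibitem{male} C.~Male, \emph{Traffic distributions and independence}, Mem. Amer. Math. Soc. \textbf{267} (2020).
\bibitem{lec} A.~Lempel, S.~Even and I.~Cederbaum, \emph{An algorithm for planarity testing of graphs}, in Theory of Graphs (Gordon and Breach, 1967), p.~215.
\bibitem{tropp} J.~A.~Tropp, Found. Trends Mach. Learn. \textbf{8}, 1 (2015), Theorem 4.1.1.
\bibitem{hp} U.~Haagerup and G.~Pisier, Duke Math. J. \textbf{71}, 889 (1993).
\bibitem{hkp} H.-Y.~Huang, R.~Kueng and J.~Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
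\end{thebibliography}

\end{document}
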